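# How Many Weights Does It Take to Realise Every Preference Ordering? Sharp Bounds for $L^p$-Based Gradual Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the $L^p$-based gradual semantics of Libman, Oren and Yun, every preference ordering of the arguments is realised by some choice of all the initial weights. We determine how far the number of adjustable weights can be reduced. We require that every strict ordering of $n$ topic arguments be realised with gaps of at least $\varepsilon\le n^{-C}$ between acceptability degrees, for a fixed $C>1$. The framework and its fixed weights may be chosen freely, subject to a sufficiently large polynomial bound in $1/\varepsilon$ on its size. We find the least number of adjustable weights asymptotically, for each fixed $p$ and uniformly in $\varepsilon$.

Three regimes appear. For $\varepsilon=n^{-C}$, the weighted h-categorizer ($p=1$) can save $(1+o(1))\,n\log\log n/\log n$ of the $n$ weights, and no more. Every semantics with $1<p<\infty$, including the Euclidean-based one, can save asymptotically twice as many. The max-based semantics ($p=\infty$) needs only $(1+o(1))\,n/C$ weights in total. The lower bounds allow cycles, and the matching frameworks are acyclic.

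**Keywords:** Argumentation · Gradual semantics · Inverse problems · Lower bounds

## 1 Introduction

A weighted gradual semantics turns an attack graph and a vector of initial weights into a vector of acceptability degrees, and hence into a ranking of the arguments [1]. The inverse problem asks for weights that produce a desired outcome [2]. Libman, Oren and Yun [3] solved it for their family of $(L^p,\lambda,\mu)$-based semantics, which contains the weighted h-categorizer, max-based and card-based semantics. In particular, they showed that every preference ordering can be realised in every framework.

Their solution sets every weight. An agent in a dialogue usually controls only a few weights, and an ordering is of little use if the degrees differ too slightly to be told apart. This raises three questions. Can fewer than $n$ weights produce all $n!$ orderings of $n$ arguments? How small must the gaps between the degrees then be? Does the answer depend on $p$, which plays no role in the positive result of [3]? Our contributions are as follows.

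- We show that if only the weights of the $n$ ranked arguments may be adjusted, then at least $n-1$ of them are needed. This holds for every fixed homogeneous increasing aggregation of attacks.
- When auxiliary arguments may also be adjusted, we prove lower bounds on the number of adjustable weights in terms of the gap $\varepsilon$. They apply to all $L^p$-based semantics and to the card-based semantics. For $p=1$ and for the card-based semantics, the strongest form assumes size polynomial in $1/\varepsilon$.
- For each fixed $p\in[1,\infty]$ and all $\varepsilon\le n^{-C}$, we construct acyclic frameworks of size polynomial in $1/\varepsilon$ that match the $L^p$ bounds, including the leading constant (Theorem 3.5).

The closest earlier work is that of Kampik, Yin, Potyka and Toni [4], from which we take the terms *mutable* and *topic* argument. They seek changes to the mutable weights that enforce one ordering of the topic arguments. They give structural conditions for a solution to exist or not to exist, together with a heuristic search. We know of no earlier work on the number of mutable arguments needed for all orderings. Outside argumentation, Bressan and Peserico [5] constructed graphs whose top nodes take every possible PageRank order as the damping factor varies.

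Several of our tools are borrowed. Counting sign patterns with Warren's theorem [6], and storing information in the binary digits of a parameter, are standard methods for bounding VC dimension [7]. Our continuation argument follows the half-plane argument of Heilmann and Lieb [8]. We also use randomised rounding [9] and McShane's extension formula [10]. The use of geometrically spaced scales for $1<p<\infty$ is inspired by Newman's approximation of $|x|$ [11].

Section 2 recalls the semantics. Section 3 states the problem and the main theorem. Section 4 gives the lower bounds, Section 5 gives the constructions, and Section 6 concludes. Appendix A lists the notation and Appendix B contains the proofs.

## 2 Background

Logarithms are natural unless a base is shown. An argumentation framework has arguments $\{1,\dots,N\}$ and adjacency matrix $A$, where $a_{i,j}=1$ if $j$ attacks $i$ and $a_{i,j}=0$ otherwise. Weights and degrees lie in $X=[0,1]^N$, which is ordered coordinatewise by $\preceq$.

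**Definition 2.1** ([3]). A *scoring base* is a pair $(w,f)$ where $w\in X$ and $f\colon X\to[0,\infty)^N$ is bounded, increasing and homogeneous, the last meaning $f(tx)=tf(x)$. It defines the map $T(x)_i=w_i/(1+f_i(x))$.

**Theorem 2.2** ([3, Theorem 3.21]). *The map $T$ has a unique fixed point, and its iterates converge to that point from every start in $X$.*

The coordinates of the fixed point are the *acceptability degrees*.

**Example 2.3.** For $1\le p\le\infty$, the *$L^p$-based semantics* $\Sigma_p$ is given by
$$x_i=\frac{w_i}{1+\|(a_{i,j}x_j)_j\|_p}. \tag{1}$$
The cases $p=1$, $2$ and $\infty$ are the weighted h-categorizer, Euclidean-based and max-based semantics. Equation (1) also makes sense for any non-negative matrix $A$.

The $(L^p,\lambda,\mu,A)$-based schemes of [3] replace row $i$ of $A$ by $\lambda(w)(a_{i,*})$ and replace $w_i$ by $\mu(w)_iw_i$. Here $\lambda(w)$ and $\mu(w)\in(0,1]^N$ depend only on the support of $w$. The card-based semantics is of this form, with $p=1$ and all resulting matrix entries in $[0,1]$.

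## 3 Preference Orderings with Few Mutable Weights

### 3.1 Controlled frameworks

**Definition 3.1.** A *controlled framework* is a framework together with a set $S$ of $n$ *topic* arguments, a set $M$ of $k$ *mutable* arguments, and a fixed weight for every argument outside $M$. The sets $S$ and $M$ may overlap.

An ordering $i_1,\dots,i_n$ of $S$ is *realised with margin $\varepsilon>0$* if some choice of weights in $[0,1]$ for the arguments of $M$ gives $x_{i_r}-x_{i_{r+1}}\ge\varepsilon$ for all $r<n$. The controlled framework is *$\varepsilon$-universal* if all $n!$ orderings are realised with margin $\varepsilon$.

**Example 3.2.** Let a mutable argument attack a topic argument of weight $1$, and let a second topic argument be unattacked with weight $3/4$. The degree of the first topic ranges over $[1/2,1]$. This framework is therefore $1/4$-universal under every $\Sigma_p$, with $n=2$ and $k=1$.

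The next lemma says that the mutable degrees move at least as much as the others.

**Lemma 3.3.** *Let $x$ and $x'$ be the fixed points of scoring bases $(w,f)$ and $(w',f)$, where $w$ and $w'$ agree outside $M$.*

1. *Let $\alpha\ge1$. If $x_j\le\alpha x'_j$ and $x'_j\le\alpha x_j$ for all $j\in M$, then the same holds for all $j$.*
2. *If $f$ is as in (1), with the entries of $A$ in $[0,1]$, then $\|x-x'\|_\infty\le\|x_M-x'_M\|_p$.*

**Proposition 3.4.** *Let the degrees be given by scoring bases $(w,f)$ with $f$ fixed. If $M\subseteq S$ and the framework is $\varepsilon$-universal for some $\varepsilon>0$, then $k\ge n-1$.*

The bound is attained by $n$ unattacked arguments, one of which has fixed weight $1/2$. Any further saving requires mutable arguments outside $S$.

### 3.2 The main theorem

Fix $B\ge1$. Let $k_p(n,\varepsilon)$ be the least $k$ for which there is an $\varepsilon$-universal controlled framework under $\Sigma_p$ with $n$ topic arguments, $k$ mutable arguments and at most $\varepsilon^{-B}$ arguments in all. Set
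$$\Lambda_p=\begin{cases}\log\log(1/\varepsilon)&\text{if }p=1,\\ 2\log\log(1/\varepsilon)&\text{if }1<p<\infty,\\ \log\big(1/(n\varepsilon)\big)&\text{if }p=\infty.\end{cases}$$

**Theorem 3.5.** *Fix $p\in[1,\infty]$, $C>1$ and $B\ge1$. If $p=\infty$, assume that $B\ge4+1/(C-1)$. As $n\to\infty$, uniformly over $0<\varepsilon\le n^{-C}$,*
$$k_p(n,\varepsilon)=\left\lceil\frac{n\log n}{\log n+(1+o(1))\,\Lambda_p}\right\rceil .$$

An ordering carries about $n\log n$ units of information. The theorem says that each mutable weight supplies $\log n$ units, enough to place one topic, together with a surplus of $\Lambda_p$. Substitution gives the following cases.

**Corollary 3.6.** *For fixed $C>1$ and sufficiently large fixed $B$, we have:*

| | $k_p(n,n^{-C})$ | threshold margin for $k\le n/2$ | threshold margin for $k=1$ |
|---|---|---|---|
| $p=1$ | $n-(1+o(1))\frac{n\log\log n}{\log n}$ | $\exp(-n^{1+o(1)})$ | $\exp(-n^{(1+o(1))n})$ |
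| $1<p<\infty$ | $n-(2+o(1))\frac{n\log\log n}{\log n}$ | $\exp(-n^{1/2+o(1)})$ | $\exp(-n^{(1/2+o(1))n})$ |
| $p=\infty$ | $(1+o(1))\,n/C$ | $n^{-2+o(1)}$ | $n^{-(1+o(1))n}$ |

*The stated number of mutable weights suffices below the threshold margin and does not suffice above it.*

## 4 Lower Bounds

In this section $A$ may have arbitrary entries in $[0,1]$, and cycles are allowed. For $s\in[0,1]^M$, let $\Phi(s)$ be the solution of (1) after we set the rows of $A$ indexed by $M$ to zero and give $M$ the weights $s$. By uniqueness, every degree vector $x$ of the controlled framework satisfies $x=\Phi(x_M)$. It therefore suffices to study $\Phi$.

For finite $p$, the map $\Phi$ extends to a complex domain on which its bound does not depend on the size of the framework.

**Lemma 4.1.**

1. *Let $p<\infty$ and $\Omega=\{z\in\mathbb C\setminus\{0\}:|\arg z|<\pi/(2p)\}$. Then $\Phi$ extends from $(0,1]^M$ to a holomorphic map on $\Omega^M$.*
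2. *Let $p=1$ and $h_i(s)=1+\sum_{j\in M}a_{i,j}s_j$. Then $\Phi$ extends from $[0,1]^M$ to a holomorphic map on $\{s\in\mathbb C^M:\operatorname{Re}h_i(s)>1/2\text{ for all }i\notin M\}$.*

*In both cases the extension is real at real points, $\Phi_j(s)=s_j$ for $j\in M$, and $|\Phi_i|\le2$ for $i\notin M$.*

Locally, then, $\Phi$ is within $\varepsilon/8$ of a polynomial of degree $O(\log(1/\varepsilon))$. In a sector the local patches shrink towards $0$, so we use $O(\log(1/\varepsilon))$ patches per coordinate. For $p=1$ the domain contains $0$ and far fewer patches are needed. This difference is the source of the factor $2$ in $\Lambda_p$.

**Theorem 4.2.** *Let $n\ge3$, $1\le k\le n$ and $\varepsilon\le1/n$. Let $R$ be the number of orderings realised with margin $\varepsilon$. There is a constant $K$, depending only on $p$, such that:*

1. *$R\le(2/\varepsilon)^k$ if $p=\infty$;*
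2. *$R\le e^n\big(Kn\log^2(1/\varepsilon)\big)^k$ if $p<\infty$;*
3. *$R\le e^n\big(Kn\log(1/\varepsilon)\log\log(16N)\big)^k$ if $p=1$.*

**Theorem 4.3.** *Fix $p\in[1,\infty]$, $C>1$ and $B\ge 1$, and let $\varepsilon\le n^{-C}$. If $p=1$, assume that $N\le\varepsilon^{-B}$. Then every $\varepsilon$-universal controlled framework satisfies*
$$(n-k)\log n\le(1+o(1))\,k\Lambda_p,$$
*uniformly in $\varepsilon$. The same holds for every $(L^p,\lambda,\mu,A)$-based scheme whose rows $\lambda(w)(a_{i,*})$ have entries in $[0,1]$. In particular, it holds for the card-based semantics with $p=1$.*

No bound on the size of the framework is needed when $p>1$.

## 5 Matching Constructions

### 5.1 Sharing out binary digits

Suppose that a mutable weight can drive oscillations of every frequency up to $2^t$. The fastest oscillation can place one topic argument. This leaves the first $t$ binary digits of the controlling parameter free to serve other topics. The next lemma distributes these digits, and it tolerates inexact oscillations.

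For integers $n\ge2$ and $t\ge8$, set
$$\ell=\left\lceil\frac{\log_2n+9}{1-4/t}\right\rceil,\qquad k=\left\lceil\frac{n\ell}{\ell+t}\right\rceil,\qquad m=\lfloor\ell/t\rfloor+2. \tag{2}$$

**Lemma 5.1.** *There is a set $I\subseteq\{1,\dots,n\}\times\{1,\dots,k\}$ of at most $2n$ pairs, with frequencies $\omega_{ij}\in[1,2^t]$ and coefficients $\beta_{ij}\in(0,1]$ for $(i,j)\in I$, that has the following properties.*

1. *Each $i$ occurs as the first entry of at most $m$ pairs, and $\sum_j\beta_{ij}\le2$.*
2. *Let $g_{ij}\colon[0,1]\to\mathbb R$ be continuous functions with $|g_{ij}(\theta)-\sin(2\pi\omega_{ij}\theta)|\le2^{-t}$ for all $\theta$. Put $Y_i(\theta)=\sum_j\beta_{ij}g_{ij}(\theta_j)$ for $\theta\in[0,1]^k$. Then for every $y\in[-\frac12,\frac12]^n$ there is a $\theta\in[0,1]^k$ with $|Y_i(\theta)-y_i|\le1/(4n)$ for all $i$.*

### 5.2 Oscillations for finite $p$

Put $\gamma=1$ if $p=1$, and $\gamma=2$ if $1<p<\infty$. Consider an argument of weight $1$ with two attackers of degrees $s$ and $c$. The $p$-th power of its degree is
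$$E_c(s)=\big(1+\|(s,c)\|_p\big)^{-p}.$$
Linear combinations of these functions, with coefficients of size $e^{O(L)}$, can oscillate $L^\gamma$ times.

**Lemma 5.2.** *Fix $1\le p<\infty$. For every sufficiently large $L$ there is a continuous map $s\colon[0,1]\to[0,1]$ with the following property. For each $\omega\in[0,L^\gamma]$ there are real numbers $b_0,\dots,b_J$ and $c_1,\dots,c_J\in[0,1]$, with $J=O(L^2)$ and $\sum_r|b_r|\le e^{O(L)}$, such that*
$$\Big|b_0+\sum_{r=1}^Jb_rE_{c_r}(s(\theta))-\sin(2\pi\omega\theta)\Big|\le e^{-L}\qquad(0\le\theta\le1).$$
*The implied constants depend only on $p$.*

A scaled-down copy of such a combination can be built from attacks alone.

**Lemma 5.3.** *Fix $1\le p<\infty$. There is a constant $K>0$ such that the following holds for all large $L$, all $\omega\in[0,L^\gamma]$ and all $0<\delta\le e^{-KL}$. There is an acyclic framework with $O(L^2)$ arguments, including an unattacked input argument and a set of output arguments, in which all weights except that of the input are fixed. When the input has the weight $s(\theta)$ of Lemma 5.2, the degrees under $\Sigma_p$ satisfy*
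$$\sum_{i\text{ an output}}x_i^p=1+\delta g(\theta),$$
*where $g$ is continuous and $|g(\theta)-\sin(2\pi\omega\theta)|\le2e^{-L}$.*

### 5.3 Interpolation for $p=\infty$

The max-based semantics has no analytic obstruction. It can interpolate any function with a small Lipschitz constant.

**Lemma 5.4.** *Let $Z\subseteq[0,1]^m$ be finite and non-empty, and let $h\colon Z\to[\frac13,\frac23]$ be $\frac1{57}$-Lipschitz for $\|\cdot\|_\infty$. There is an acyclic framework with $m$ unattacked inputs and $(3m+1)|Z|+1$ further arguments of fixed weight, one of which has degree $1/(1+h(z))$ under $\Sigma_\infty$ whenever the inputs have weights $z\in Z$.*

### 5.4 The upper bound

**Theorem 5.5.** *Fix $p\in[1,\infty]$ and $C>1$. For all large $n$ and all $\varepsilon\le n^{-C}$, there is an acyclic $\varepsilon$-universal controlled framework under $\Sigma_p$ with*
$$k=\left\lceil\frac{n\log n}{\log n+(1+o(1))\Lambda_p}\right\rceil,$$
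*uniformly in $\varepsilon$. It has $O(n\log^2(1/\varepsilon))$ arguments if $p<\infty$, and at most $\varepsilon^{-4-1/(C-1)}$ arguments if $p=\infty$.*

Since $n\le\varepsilon^{-1/C}$, we have $n\log^2(1/\varepsilon)=o(1/\varepsilon)$. Theorems 4.3 and 5.5 therefore give Theorem 3.5.

## 6 Conclusions

We have measured how far the preference ordering theorem of [3] can be strengthened by fixing weights. For every fixed finite $p$, and with polynomial size and margin, a $1-o(1)$ fraction of $n$ weights must remain mutable however the framework is designed. The possible saving doubles when $p$ passes from $1$ to any larger finite value, and it becomes linear in $n$ at $p=\infty$. If the margin may be arbitrarily small, one mutable weight suffices for every $p$.

Our constructions concern strict orderings, and they use carefully chosen fixed weights, some of which are very small. We have not treated ties, or frameworks whose fixed weights all equal $1$. For the card-based semantics we have proved only the lower bound. We also do not know whether the size restriction in Theorem 4.3 is needed for $p=1$. Without it, Theorem 4.2(2) gives the bound with $2\Lambda_1$ in place of $\Lambda_1$.

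## Appendix A: List of Symbols

| Symbol | Meaning |
|---|---|
| $N$ | total number of arguments |
| $S$, $n$ | topic arguments and their number |
| $M$, $k$ | mutable arguments and their number |
| $\varepsilon$ | margin |
| $\Lambda_p$ | surplus per mutable weight |
| $\Phi$ | all degrees as a function of the mutable degrees |
| $\gamma$ | $1$ if $p=1$, and $2$ if $1<p<\infty$ |
| $t$, $\ell$ | digits supplied per weight, and digits used per extra topic |
| $m$ | bound on the number of mutable weights serving one topic |

## Appendix B: Proofs

### Proof of Lemma 3.3

In part 2, put $\alpha=1+\|x_M-x'_M\|_p$. For $i\notin M$ we have $x_i=0\iff w_i=0\iff x'_i=0$. So there is a least $\alpha^*\ge1$ with $x_i\le\alpha^*x'_i$ and $x'_i\le\alpha^*x_i$ for all $i\notin M$. We claim that $\alpha^*\le\alpha$ in both parts.

Suppose that $\alpha^*>\alpha$. By symmetry, we may assume that $x'_i=\alpha^*x_i>0$ for some $i\notin M$.

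In part 1 we have $x\preceq\alpha^*x'$, so $f_i(x)\le\alpha^*f_i(x')$. In part 2 we have $x\preceq\alpha^*x'+\eta$, where $\eta_j=|x_j-x'_j|$ on $M$ and $\eta_j=0$ elsewhere. Minkowski's inequality then gives $f_i(x)\le\alpha^*f_i(x')+\alpha-1$. In either case,
$$\alpha^*=\frac{1+f_i(x)}{1+f_i(x')}\le\frac{\alpha+\alpha^*f_i(x')}{1+f_i(x')}<\alpha^*,$$
which is a contradiction.

The claim is part 1. For part 2, it gives $|x_i-x'_i|\le(\alpha-1)\min(x_i,x'_i)\le\alpha-1$ outside $M$, and the bound is trivial on $M$. ∎

### Proof of Proposition 3.4

Suppose that $u,v\in S\setminus M$ are distinct. The set $M$ is non-empty, since otherwise only one ordering occurs. Let $x$ realise an ordering with $u$ first and $v$ last, and let $x'$ realise one with $v$ first and $u$ last. Then $x_j,x'_j>0$ for all $j\in M$.

Take the least $\alpha$ satisfying the hypothesis of Lemma 3.3(1). It is attained at some $j\in M$. If $x_j=\alpha x'_j$, then $x_u>x_j>\alpha x'_u$. If $x'_j=\alpha x_j$, then $x'_v>x'_j>\alpha x_v$. Both cases contradict the lemma. ∎

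### Proof of Lemma 4.1

Arguments outside $M$ with weight $0$ have degree $0$, and we omit them from all sums. Iterate (1) outside $M$, starting from $x_i=w_i$ and holding $x_M=s$.

For part 1, use principal powers. If $x_j\in\Omega$ and $a_{i,j}>0$, then $(a_{i,j}x_j)^p$ has positive real part. So does any non-empty sum of such terms, and the $p$-th root of the sum lies in $\Omega$. The denominator in (1) therefore lies in $\Omega$ and has modulus at least $1$. By induction, all iterates are holomorphic in $s$, and their coordinates outside $M$ lie in $\Omega$ and have modulus at most $1$.

For part 2, the denominator is $h_i(s)+\sum_{j\notin M}a_{i,j}x_j$. By induction, every $x_j$ with $j\notin M$ has non-negative real part. Hence the denominator has real part greater than $1/2$, and $|x_i|\le2$.

In both cases, Montel's theorem gives a subsequence of iterates that converges locally uniformly. The limit is holomorphic and is real at real points. By Theorem 2.2 it equals $\Phi$ on the stated set. ∎

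### Proof of Theorem 4.2

*Part 1.* Degree vectors that realise different orderings with margin $\varepsilon$ are at distance at least $\varepsilon$ in $\|\cdot\|_\infty$. Cover $[0,1]^M$ by at most $(2/\varepsilon)^k$ cubes of side less than $\varepsilon$. By Lemma 3.3(2), each cube accounts for at most one ordering.

*Preparation for parts 2 and 3.* Put $d=\lceil\log_2(16/\varepsilon)\rceil$, and let $P^c$ be the Taylor polynomial of $\Phi$ at $c$ of total degree $d$. Say that $c$ *captures* $s$ if $c+\zeta(s-c)$ lies in the relevant domain of Lemma 4.1 for all complex $\zeta$ with $|\zeta|<2$.

Suppose that $c$ captures $s$. For $i\notin M$, Cauchy's estimate bounds the $r$-th Taylor coefficient of $\zeta\mapsto\Phi_i(c+\zeta(s-c))$ by $2^{1-r}$. This coefficient is the degree $r$ homogeneous part of the Taylor series of $\Phi_i$ at $c$, evaluated at $s-c$. The coordinates in $M$ are reproduced exactly. Hence
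$$\|\Phi(s)-P^c(s)\|_\infty\le2^{1-d}\le\varepsilon/8. \tag{3}$$

Warren's theorem [6] states that $q\ge k$ real polynomials of degree at most $d$ in $k$ variables take at most $(4edq/k)^k$ sign vectors in $\{-1,1\}^q$. Apply it to the $\binom n2$ differences $P^c_i-P^c_{i'}$ with $i,i'\in S$. For each $c$, the values $(P^c_i)_{i\in S}$ take at most
$$(2edn^2/k)^k\le e^n(2edn)^k \tag{4}$$
strict orderings, where we used $(n/k)^k\le e^n$.

*Part 2.* Let
$$\Gamma=\Big\{\big(1-\tfrac1{2p}\big)^r:\ r\in\mathbb Z,\ 0\le r\le2p\log(8k/\varepsilon)\Big\}.$$
Then $|\Gamma|=O(\log(1/\varepsilon))$, because $k\le1/\varepsilon$.

Given $s$, put $s'_j=\max(s_j,\varepsilon/(8k))$. Lemma 3.3(2) gives $\|\Phi(s)-\Phi(s')\|_\infty\le\varepsilon/8$. Choose $c\in\Gamma^M$ with $|s'_j-c_j|\le c_j/(2p)$ for all $j$. Since $\sin(\pi/(2p))\ge1/p$, the open disc with centre $c_j$ and radius $c_j/p$ lies in $\Omega$. So $c$ captures $s'$, and (3) gives $\|\Phi(s)-P^c(s')\|_\infty\le\varepsilon/4$.

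An ordering realised by $\Phi(s)$ with margin $\varepsilon$ is therefore the strict ordering of $P^c(s')$. Multiplying (4) by $|\Gamma|^k$ proves part 2.

*Part 3.* Put $\tau=1/(210\log(4N))$. Let $\Gamma$ consist of $0$, $\tau$ and the integer powers of $1.1$ in $[\tau,1]$. Then $|\Gamma|=O(\log\log(16N))$. It suffices to show that every $s\in[0,1]^M$ is captured by some $c\in\Gamma^M$.

If $s_j\ge\tau$, choose $c_j\in\Gamma$ with $s_j\le c_j\le1.1s_j$. If $s_j<\tau$, independently set $c_j=\tau$ with probability $s_j/\tau$, and $c_j=0$ otherwise.

Fix $i\notin M$ and let $V=\sum_{j:s_j<\tau}a_{i,j}c_j$. Its mean is $v=\sum_{j:s_j<\tau}a_{i,j}s_j$, its terms lie in $[0,\tau]$, and its variance is at most $\tau v$. With $u=(1+v)/10$, Bernstein's inequality gives
$$\Pr(|V-v|>u)\le2\exp\Big(-\frac{u^2}{2\tau v+2\tau u/3}\Big)\le2\exp\Big(-\frac{u}{21\tau}\Big)\le\frac1{2N}.$$
By the union bound, some $c\in\Gamma^M$ satisfies $|h_i(c)-h_i(s)|\le h_i(s)/10$ for all $i\notin M$. For $|\zeta|<2$ we then have
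$$\operatorname{Re}h_i(c+\zeta(s-c))\ge0.7\,h_i(s)>1/2,$$
so $c$ captures $s$. ∎

### Proof of Theorem 4.3

We may assume that $1\le k\le n$. For a $(L^p,\lambda,\mu,A)$-based scheme, split the choices of mutable weights into $2^k$ classes according to their support. On each class the scheme has the form (1), with a fixed matrix and with fixed weights outside $M$. So Theorem 4.2 holds with an extra factor $2^k$.

Now use $R=n!\ge(n/e)^n$ and take logarithms. If $p=1$, the size bound gives $\log\log\log(16N)=o(\Lambda_1)$. In all three cases we obtain
$$n\log n\le2n+k\log n+k\big((1+o(1))\Lambda_p+O(1)\big).$$
Writing $2n=2(n-k)+2k$, this becomes
$$(n-k)(\log n-2)\le k\big((1+o(1))\Lambda_p+O(1)\big).$$
The result follows because $\Lambda_p\to\infty$ uniformly over $\varepsilon\le n^{-C}$. ∎

### Proof of Lemma 5.1

*The pairs.* For each $j\le k$, include the pair $(j,j)$ with $\beta_{jj}=1$ and $\omega_{jj}=2^t$.

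Next, divide $kt$ consecutive positions into $k$ blocks of length $t$. Block $j$ represents the first $t$ binary digits of $\theta_j$. By (2) we have $(n-k)\ell\le kt$, so we can give each $i>k$ its own run of $\ell$ consecutive positions, with the runs disjoint.

Call a non-empty intersection of a run with a block a *piece*. There are at most $n$ pieces, and each run has at most $m$. Discard the pieces of length at most $4$.

Let the remaining pieces of run $i$ have lengths $d_1,d_2,\dots$, in order. Suppose that the $r$-th of them occupies digits $u+1,\dots,u+d_r$ of block $j$. Include the pair $(i,j)$ with
$$\omega_{ij}=2^u,\qquad\beta_{ij}=\prod_{r'<r}2^{4-d_{r'}}.$$
The coefficients at least halve from one piece to the next, which proves property 1. Moreover,
$$\sum_r(d_r-4)\ge\ell-4m\ge\ell(1-4/t)-8\ge\log_2(2n). \tag{5}$$

*The effect of one piece.* Consider a piece of length $d$ with frequency $2^u$. Prescribing its digits confines $2^u\theta_j$, modulo $1$, to a closed dyadic interval of length $2^{-d}$ of our choice. Given $v\in[-\frac12,\frac12]$, choose an interval containing a point $\phi$ with $\sin(2\pi\phi)=v$. Then, whatever the other digits are,
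$$|g_{ij}(\theta_j)-v|\le2\pi2^{-d}+2^{-t}\le2^{3-d}. \tag{6}$$

*The choice of $\theta$.* We choose $\theta_1,\dots,\theta_k$ in this order. For $i>k$, let the *residual* be $y_i$ minus those terms of $Y_i$ that are already determined. We maintain the invariant that, on reaching a pair $(i,j)$, the residual of $i$ has absolute value at most $\beta_{ij}/2$. This holds at the first pair of each $i$.

At step $j$, take each retained piece of block $j$, belonging to run $i$ say. Prescribe its digits as in (6), with $v$ equal to the residual of $i$ divided by $\beta_{ij}$. Set the unused digits of the block to zero.

This confines $\theta_j$ to a closed interval of length $2^{-t}$, on which $\sin(2\pi2^t\theta_j)$ runs through a full period. By the intermediate value theorem, we can choose $\theta_j$ in this interval with $g_{jj}(\theta_j)=y_j$.

By (6), the new residual of each such $i$ has absolute value at most $\frac12\beta_{ij}2^{4-d}$, so the invariant persists. By (5), the final residuals have absolute value at most $1/(4n)$. ∎

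### Proof of Lemma 5.2

*The case $p=1$.* Take $s(\theta)=\theta$ and $d=\lceil140L\rceil$. Put
$$F(z)=\sin(2\pi\omega z),\qquad Q(z)=\prod_{r=0}^d(1+z+r/d).$$
Let $P$ be the Taylor polynomial of $FQ$ at $1/2$ of degree $d$.

On the circle $|z-\frac12|=10$ we have $|FQ|\le H:=e^{20\pi L}\,12.5^{d+1}$. On $[0,1]$ we have $Q\ge1$, so Cauchy's estimates give
$$|F-P/Q|\le2H\cdot20^{-d-1}=2e^{20\pi L}(5/8)^{d+1}\le e^{-L}.$$

Put $z_r=-1-r/d$. By partial fractions,
$$\frac{P}{Q}=\sum_{r=0}^d\frac{P(z_r)}{Q'(z_r)}\,E_{r/d}.$$
Since $|z_r-\frac12|\le\frac52$, Cauchy's estimates also give $|P(z_r)|\le2H$. Finally, $|Q'(z_r)|=r!\,(d-r)!/d^d\ge(2e)^{-d}$. So the coefficients have total size $e^{O(L)}$.

*The case $1<p<\infty$.* Put $\tau=L\theta\in[0,L]$ and $\nu=2\pi\omega/L\in[0,2\pi L]$. We must approximate $\sin(\nu\tau)$. The constants $K_1,\dots,K_4$ below are chosen in this order and depend only on $p$.

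Let $G(v)=(1+e^{pv})^{1/p}$. Direct differentiation gives
$$q(v):=G''(v)-G'(v)=(p-1)e^{pv}(1+e^{pv})^{1/p-2},$$
so $0<q(v)\le(p-1)e^{-(p-1)|v|}$. The substitution $y=e^{pv}$ turns the Fourier transform of $q$ into a beta integral:
$$\hat q(\xi)=\int_{\mathbb R}q(v)e^{-i\xi v}\,dv=\frac{p-1}{p}\cdot\frac{\Gamma(1-i\xi/p)\,\Gamma(1-1/p+i\xi/p)}{\Gamma(2-1/p)}.$$
This never vanishes, and Stirling's formula gives $|\hat q(\xi)|\asymp|\xi|^{1-1/p}e^{-\pi|\xi|/p}$ as $|\xi|\to\infty$. Hence there is a constant $\kappa$ such that, for all real $\xi$,
$$\kappa^{-1}e^{-\pi|\xi|/p}\le|\hat q(\xi)|\le\kappa e^{-|\xi|/p}. \tag{7}$$

*Step 1: translates of $q$.* With $h=1/(K_1L)$, Poisson summation gives
$$h\sum_{r\in\mathbb Z}q(\tau-rh)\,e^{i\nu rh}=\sum_{l\in\mathbb Z}\hat q(\nu+2\pi l/h)\,e^{i(\nu+2\pi l/h)\tau}.$$
Divide by $\hat q(\nu)$, whose modulus is at least $\kappa^{-1}e^{-2\pi^2L/p}$. On the right, the term $l=0$ becomes $e^{i\nu\tau}$. By (7), the other terms sum to $O(e^{-2L})$ if $K_1$ is large. On the left, the terms with $|rh|>K_2L$ sum to $O(e^{-2L})$ if $K_2$ is large.

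Taking imaginary parts, $\sin(\nu\tau)$ is within $O(e^{-2L})$ of a real combination of $O(L^2)$ translates $q(\tau-rh)$. The coefficients have total size $e^{O(L)}$.

*Step 2: translates of $G$.* The derivatives $G''(v)$ and $G'''(v)$ are $O(e^{|v|})$. So for $0<\eta\le1$,
$$q(v)=\frac{G(v+\eta)-2G(v)+G(v-\eta)}{\eta^2}-\frac{G(v+\eta)-G(v)}{\eta}+O(\eta e^{|v|}).$$
Take $\eta=e^{-K_3L}$ with $K_3$ large. We obtain
$$\sin(\nu\tau)=\sum_r\alpha_rG(\tau-u_r)+O(e^{-2L}), \tag{8}$$
with $O(L^2)$ terms, $|u_r|\le K_4L$ and $\sum_r|\alpha_r|\le e^{K_4L}$, for some $K_4\ge1$.

*Step 3: the functions $E_c$.* Put
$$\rho=e^{-(4K_4+2)L},\qquad s(\theta)=\rho e^{L\theta},\qquad c_r=\rho e^{u_r}.$$
These numbers lie in $[0,1]$, and $s$ does not depend on $\omega$. By homogeneity of the norm,
$$z:=\|(s(\theta),c_r)\|_p=c_rG(\tau-u_r)\le2\rho e^{K_4L}.$$
Since $(1+z)^{-p}=1-pz+O(z^2)$, we get
$$G(\tau-u_r)=\frac{1-E_{c_r}(s(\theta))}{pc_r}+O(\rho e^{3K_4L}).$$
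Substitute this into (8). The total error is $O(e^{-2L})$, which is at most $e^{-L}$ for large $L$. The new coefficients have total size $e^{O(L)}$. ∎

### Proof of Lemma 5.3

Take $b_r$ and $c_r$ from Lemma 5.2, with $\sum_r|b_r|\le D=e^{K'L}$, and put $K=2K'+2$. Let
$$U_+=\sum_{r\ge1,\ b_r>0}b_rE_{c_r}(s(\theta)),\qquad U_-=\sum_{r\ge1,\ b_r<0}|b_r|E_{c_r}(s(\theta)).$$
Both lie in $[0,D]$.

For each $r\ge1$ with $b_r\ne0$, create an unattacked argument of weight $c_r$. Create also an argument $e_r$ attacked by that argument and by the input.

- If $b_r>0$, give $e_r$ the weight $(\delta b_r)^{1/p}$ and make it an output. The $p$-th powers of these outputs sum to $\delta U_+$.
- If $b_r<0$, give $e_r$ the weight $(2^{p+1}\delta|b_r|)^{1/p}$.

Add an output of weight $1$, attacked by all the $e_r$ with $b_r<0$ and by one unattacked argument of weight $1$. The $p$-th power of its degree is $H(2^{p+1}\delta U_-)$, where $H(y)=(1+(1+y)^{1/p})^{-p}$. Since $H(0)=2^{-p}$ and $H'(0)=-2^{-p-1}$, this equals $2^{-p}-\delta U_-+O(\delta^2D^2)$.

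Finally, add an unattacked output of weight $(1-2^{-p}+\delta b_0)^{1/p}$. All weights lie in $[0,1]$ for large $L$, because $\delta D\to0$.

The $p$-th powers of the outputs sum to
$$1+\delta\big(b_0+U_+-U_-+O(\delta D^2)\big),$$
and $\delta D^2\le e^{-2L}$. The sum is continuous in $\theta$, so the result follows from Lemma 5.2. ∎

### Proof of Lemma 5.4

Let the inputs have weights $s\in[0,1]^m$. For each $z\in Z$ and each $j\le m$, create three arguments:

- an argument $u_{z,j}$ of weight $(1+z_j)/2$, attacked by input $j$;
- an argument of weight $1$, attacked by input $j$;
- an argument $v_{z,j}$ of weight $(2+z_j)/(2+2z_j)$, attacked by the previous argument.

The degrees of $u_{z,j}$ and $v_{z,j}$ are
$$\frac12+\frac{z_j-s_j}{2(1+s_j)}\qquad\text{and}\qquad\frac12+\frac{s_j-z_j}{2(1+z_j)(2+s_j)}.$$
Put $r=\|s-z\|_\infty$. The largest of these $2m$ degrees is at least $\frac12+\frac r{12}$, and it equals $\frac12$ when $s=z$.

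Let all $2m$ of them attack an argument $e_z$ of weight $\frac32h(z)$. The degree of $e_z$ is $h(z)$ when $s=z$. For every $s$, it is at most
$$\frac{h(z)}{1+r/18}\le h(z)\Big(1-\frac r{19}\Big)\le h(z)-\frac r{57}.$$
By the Lipschitz condition, when $s\in Z$ the largest degree among the $e_z$ is exactly $h(s)$. An argument of weight $1$ attacked by all the $e_z$ then has degree $1/(1+h(s))$. ∎

### Proof of Theorem 5.5

In both cases below we choose an integer $t$ with $t\log2=(1+o(1))\Lambda_p$, and we define $\ell$, $k$ and $m$ by (2). Since $t\to\infty$, we have $\ell=(1+o(1))\log_2n$. So $k$ has the stated form, and $m=O(\log n)$.

Take the pairs of Lemma 5.1, and create $k$ unattacked mutable arguments. To realise an ordering $i_1,\dots,i_n$, we apply Lemma 5.1 with $y_{i_r}=r/n-1/2$. The resulting $\theta$ satisfies
$$|Y_i(\theta)|\le1,\qquad Y_{i_{r+1}}(\theta)-Y_{i_r}(\theta)\ge\frac1{2n}. \tag{9}$$

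*The case $p<\infty$.* With $K$ as in Lemma 5.3, put
$$L=\frac1{2K}\log\frac1{n\varepsilon},\qquad\delta=e^{-KL}=\sqrt{n\varepsilon},\qquad t=\lfloor\gamma\log_2L\rfloor.$$
Since $\varepsilon\le n^{-C}$, we have $L=\Theta(\log(1/\varepsilon))$. Hence $t\log2=(1+o(1))\Lambda_p$. Also $2^t\le L^\gamma$, and $2e^{-L}\le2^{-t}$ for large $n$.

For each pair $(i,j)\in I$, take the framework of Lemma 5.3 with frequency $\omega_{ij}$ and amplitude $\delta\beta_{ij}$. Identify its input with mutable argument $j$, and let its outputs attack topic argument $i$, which has weight $1$. This defines functions $g_{ij}$ as required by Lemma 5.1. If $i$ occurs in $m_i$ pairs, give it $m-m_i$ further attackers, each unattacked and of weight $1$.

When mutable argument $j$ has weight $s(\theta_j)$ for every $j$, topic $i$ has degree
$$x_i=\frac1{1+(m+\delta Y_i(\theta))^{1/p}}.$$
For $|Y_i|\le1$, this is decreasing in $Y_i$, with slope at least $\delta/(16pm^2)$ in absolute value. By (9), the margin is at least $\delta/(32pm^2n)$. This is at least $\varepsilon$ for large $n$, because
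$$\frac{\delta}{n\varepsilon}=(n\varepsilon)^{-1/2}\ge n^{(C-1)/2}\qquad\text{and}\qquad m=O(\log n).$$
The framework is acyclic and has $O(nL^2+nm)=O(n\log^2(1/\varepsilon))$ arguments.

*The case $p=\infty$.* Put
$$t=\Big\lfloor\log_2\frac1{9600\,n\varepsilon}\Big\rfloor,\qquad\delta=\frac{2^{-t}}{800}.$$
Then $t\ge(C-1)\log_2n-15$, so $m\le3+1/(C-1)$ for large $n$.

Take $g_{ij}(\theta)=\sin(2\pi\omega_{ij}\theta)$. Each $Y_i$ depends on at most $m$ coordinates, satisfies $|Y_i|\le2$, and is $4\pi2^t$-Lipschitz for $\|\cdot\|_\infty$. So $h_i=\frac12+\delta Y_i$ takes values in $[\frac13,\frac23]$ and is $\frac1{57}$-Lipschitz.

Let $\Gamma$ be the set of multiples of $1/(128\,n2^t)$ in $[0,1]$, so that $|\Gamma|\le1/\varepsilon$. Construct topic $i$ by Lemma 5.4. Its inputs are the mutable arguments on which $Y_i$ depends, and $Z$ is the corresponding power of $\Gamma$. Whenever the mutable weights form a vector $\theta\in\Gamma^k$, topic $i$ has degree $1/(1+h_i(\theta))$.

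Rounding the $\theta$ of (9) to $\Gamma^k$ changes each $Y_i$ by less than $1/(8n)$, so the gaps remain at least $1/(4n)$. On $[\frac13,\frac23]$, the map $h\mapsto1/(1+h)$ is decreasing, with slope at least $1/3$ in absolute value. The margin is therefore at least
$$\frac{\delta}{12n}=\frac{2^{-t}}{9600\,n}\ge\varepsilon.$$
The framework is acyclic. For large $n$, its number of arguments is at most
$$n(3m+3)\,\varepsilon^{-m}\le\varepsilon^{-m-1}\le\varepsilon^{-4-1/(C-1)}.\qquad∎$$
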